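# On the Equivalence of Privacy and Robustness in Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The sample cost of differential privacy in policy optimization has so far been studied for particular algorithms and particular classes of environments. We characterize it for every finite class of environments, with any horizon and no structural assumption. Let $n(\eta)$ be the number of episodes a non-private learner needs when the class is misspecified by $\eta$ in total variation. For failure probability $\gamma$ polynomially small in the size of the class, the $\epsilon$-private sample complexity is
$$\inf_{\eta>0}\Big\{n(\eta)+\frac{\log(1/\gamma)}{\eta\epsilon}\Big\},$$
up to logarithmic factors, a factor of two in accuracy, and the cost of evaluating one policy. The lower bound holds when only the final policy must be private. The upper bound is a black-box reduction that satisfies pure joint differential privacy. At constant confidence the two bounds differ by the logarithm of the class size, and we show that this gap cannot be removed.

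## 1 Introduction

Policy optimization (PO) learns from interactions with people, and the resulting policy can reveal information about them. He and Zhou [1] formulated differential privacy (DP) for PO and asked how many additional samples it costs. They gave upper bounds for private versions of three algorithms and found that the cost is often of lower order.

This leaves the general question open. Which property of a learning problem determines its privacy cost? When is that cost of lower order? Does it help to protect only the final policy and leave the exploration unprotected?

**Contribution.** We show that the privacy cost is determined by how much model misspecification the problem tolerates (Theorem 2). The characterization applies to bandits, MDPs and partially observed processes alike. Its hidden factors have no separate dependence on the horizon or on the numbers of states and actions.

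The main step converts an arbitrary misspecification-robust learner into a private one (Theorem 7). We privately learn a simulator that agrees with the true environment on the experiments the robust learner would perform inside that same simulator. The simulator can then be used without touching any user.

In the high-confidence regime, it follows that protecting the final policy alone costs essentially as much as joint DP. We also obtain a lower-order privacy cost for every structured Bernoulli bandit, a privacy cost independent of the coverage coefficient, and a problem whose privacy cost is multiplicative.

**Related work.** Private reinforcement learning has been studied for tabular MDPs [2], linear contextual bandits [3, 4], MDPs with bounded coverability [5], and policy optimization in stochastic contextual bandits [6]. The algorithm of [4] borrows weights from corruption-robust bandits. Decision-estimation coefficients give general bounds without privacy [12, 13], and under local privacy or contamination [14]. Our results concern a trusted learner.

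For a fixed dataset, the link between privacy and robustness goes back to [8]. That high-confidence privacy implies robustness is known [9], and Proposition 1 adapts that argument. The converse is due to Hopkins, Kamath, Majid and Narayanan [10] and to Asi, Ullman and Zakynthinou [11]; these are the closest earlier results. Their reductions evaluate the robust estimator on modified copies of the dataset. An interactive learner cannot do this, because it never sees how users would have responded to other policies. Indeed, Proposition 11 shows that the direct analogue of their theorem is false for PO.

We use several earlier ideas. Combining a Hellinger-type distance with total variation comes from optimal private testing [15]. Reference models outside the class come from [12, 13]. The weight updates follow halving with queries [16] and private multiplicative weights [17], and selection uses the exponential mechanism [18]. Hiding a user's own random action resembles amplification by sampling [19]. The study of jointly private bandits in [7] also combines hidden actions with batched exponential-mechanism updates.

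## 2 Preliminaries

**Environments and policies.** An episode is a trajectory $\tau=(x_1,y_1,\dots,x_H,y_H,x_{H+1})$ of observations and actions. These come from finite alphabets that may depend on the step. Rewards are part of the observations, so the return $R(\tau)\in[0,1]$ is a known function. An environment $P$ gives the law of each observation given the history, and a policy $\pi$ does the same for actions. Neither need be Markov.

For a prefix $u$, let $P(u)$ and $\pi(u)$ be the products of the corresponding conditional probabilities. The prefix then has probability $P(u)\pi(u)$. In this representation, the set $\mathcal K$ of environments and the set of policies are compact and convex. A convex combination amounts to drawing one component at the start of the episode. We write
$$\mathbb E^\pi_P f=\sum_\tau\pi(\tau)P(\tau)f(\tau),\qquad J_P(\pi)=\mathbb E^\pi_PR .$$

**Flows.** The letter $a$ denotes a prefix that is empty or ends in an action, and $v$ denotes one that ends in an observation. A *flow of mass $t$* is $t$ times an environment. Equivalently, it is a nonnegative function $K$ on prefixes satisfying
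$$K(\emptyset)=t,\qquad K(a)=\sum_xK(a,x),\qquad K(v,y)=K(v).$$
For flows $U,V$ and a policy $p$, define the triangular discrimination
$$\Delta_p(U,V)=\sum_\tau p(\tau)\frac{(U(\tau)-V(\tau))^2}{U(\tau)+V(\tau)},\qquad\text{with }0/0=0 .$$

**Sample complexity.** A user is an element of $\mathcal K$. A learner plays one episode with each of $N$ users and chooses its behavior policies adaptively. If the users are drawn independently from a population with mean $P$, each episode is an episode of $P$, and we say that the learner *runs on* $P$.

A problem consists of a finite class $\mathcal M\subset\mathcal K$ and a compact convex policy set $\Pi$. For example, $\Pi$ may contain all policies, or all mixtures over a given class. A policy in $\Pi$ is *$\alpha$-optimal for $M$* if its value is at least $\max_{\pi\in\Pi}J_M(\pi)-\alpha$.

Throughout, $\alpha,\epsilon\in(0,1]$, $L=\ln|\mathcal M|$ and $\Lambda=\ln(1/\gamma)$. Constants hidden by $O(\cdot)$ are universal.

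## 3 Differential Privacy and Robustness in Policy Optimization

We prove lower bounds under a weak notion of privacy and upper bounds under a strong one.

**Definition 1 (Privacy).** A learner is *$(\epsilon,\delta)$-output private* if, for any two sequences of users that differ in one position $i$ and any event $E$ concerning the output,
$$\Pr[E]\le e^\epsilon\Pr{}'[E]+\delta .$$
It is *$\epsilon$-transcript private* if this holds with $\delta=0$ for every event concerning the output, all behavior policies, and the trajectories of all users other than $i$.

**Remark.** Output privacy is Definition 2 of [1]. Transcript privacy implies joint DP [2], which implies output privacy. The users in Definition 1 are arbitrary and need not belong to $\mathcal M$.

Misspecification is measured by the largest total variation distance that a policy can expose:
$$d(P,M)=\max_\pi\ \tfrac12\sum_\tau\pi(\tau)\,|P(\tau)-M(\tau)| .$$

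**Definition 2 (Robustness).** A learner is *$(\alpha,\eta,\gamma)$-robust* if the following holds for all $M\in\mathcal M$ and all $P\in\mathcal K$ with $d(P,M)\le\eta$. When run on $P$, it returns an $\alpha$-optimal policy for $M$ with probability at least $1-\gamma$. Let $n(\alpha,\eta,\gamma)\in\{1,2,\dots,\infty\}$ be the least number of episodes that such a learner needs.

**Proposition 1.** *Suppose an $(\epsilon,\delta)$-output private learner with $N$ users is $\alpha$-optimal with probability at least $1-\zeta$ on every $M\in\mathcal M$. Then for every $\eta>0$ it is $\big(\alpha,\eta,e^{3\epsilon\eta N}(\zeta+2N\delta)\big)$-robust.*

Our main result says that this is essentially the only obstruction to privacy.

**Theorem 2 (Characterization).** *Let $\gamma\le2^{-8}$, and define*
$$N^*=\inf_{\eta>0}\Big\{n(\alpha,\eta,\gamma)+\frac{\Lambda}{\eta\epsilon}\Big\}.$$

*(a) Suppose an $(\epsilon,\delta)$-output private learner with $N$ users and $\delta\le\gamma^3/N$ is $\alpha$-optimal with probability at least $1-\gamma^3$ on every $M\in\mathcal M$. Then $N\ge N^*/4$.*

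*(b) Some $\epsilon$-transcript private learner is $2\alpha$-optimal with probability at least $1-\gamma^3$ on every $M\in\mathcal M$, and uses*
$$O\left(\Big(1+\frac L\Lambda\Big)\ln^2(L+\Lambda)\Big(N^*\ln(2N^*)+\frac{\Lambda}{\alpha^2}+\frac{\Lambda}{\alpha\epsilon}\Big)\right)\text{ users.}$$

**Remark.** When $\gamma\le1/|\mathcal M|$, the factor $1+L/\Lambda$ is at most two. The last two terms are the usual cost of privately estimating the value of one fixed policy. So, up to the stated factors, privacy is free exactly when a sample-optimal learner with $n$ episodes can tolerate misspecification of order $\Lambda/(n\epsilon)$.

**Remark.** For an infinite class, apply part (b) to a $\rho$-net of the class in the metric $d$. If the resulting learner uses $N\le1/\rho$ users, Proposition 1 shows that it is $(2\alpha+2\rho)$-optimal on the whole class with probability at least $1-\gamma^2$.

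## 4 A Meta Algorithm for Private PO

The meta algorithm receives a rule that assigns a behavior policy $p_Q$ to every candidate simulator $Q\in\mathcal K$. It returns a simulator that is close to the true environment under its own behavior policy.

### 4.1 A Private Divergence

Set $\beta=\epsilon/C_0$, where $C_0\ge1$ is a universal constant fixed in Appendix B.4. For a policy $p$, let $\mathcal F_p$ be the set of functions $f$ from trajectories to $[-1,1]$ such that
$$2(\mathbb E^p_Kf-\mathbb E^p_{K'}f)+\mathbb E^p_Kf^2+\mathbb E^p_{K'}f^2\le\beta\qquad\text{for all }K,K'\in\mathcal K .$$
This set is compact, convex and symmetric. Its members satisfy
$$|\mathbb E^p_Kf-\mathbb E^p_{K'}f|\le\beta/2,\qquad \mathbb E^p_Kf^2\le\beta/2 .\tag{1}$$
Define
$$D_p(P,Q)=\max_{f\in\mathcal F_p}\big\{2(\mathbb E^p_Pf-\mathbb E^p_Qf)-\mathbb E^p_Pf^2-\mathbb E^p_Qf^2\big\}.\tag{2}$$

**Lemma 3.** *The function $D_p(P,Q)$ is symmetric and jointly convex in $(P,Q)$, and continuous in $(p,P,Q)$. Moreover,*
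$$D_p(P,Q)=\min\big\{\beta t+\Delta_p(P+A,\,Q+B):\ t\ge0,\ A,B\text{ flows of mass }t\big\}.$$

This formula perturbs both environments. To use robustness we must leave the simulator unchanged, since changing it would change the experiments that the learner performs. The next lemma moves the whole perturbation to one side, with no loss in the horizon.

**Lemma 4 (One-sided correction).** *If $D_p(M,Q)\le\kappa$, then some environment $P$ satisfies $d(P,M)\le3\kappa/\beta$ and $\Delta_p(P,Q)\le700\kappa$.*

### 4.2 The Algorithm and Its Guarantee

Fix $\kappa\in(0,1]$, and put $r=\kappa/32$ and $b=\lceil800/r\rceil$. A *block* consists of $b$ episodes under a policy $p$. A *probe* is a function of a block of the form
$$s(\tau_1,\dots,\tau_b)=\sigma\Big(c_s+\sum_{i=1}^bf_s(\tau_i)\Big),\qquad f_s\in\mathcal F_p,\quad c_s\in\mathbb R,\quad \sigma(z)=\frac1{1+e^{-z}} .$$
Write $s(M)$ for its expectation in the environment $M$.

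**Lemma 5.** *Let $Q\mapsto p_Q$ be continuous on $\mathcal K$, and let $q$ be a distribution on $\mathcal M$. There is $Q\in\mathcal K$ with the following property for $p=p_Q$. Every $M\in\mathcal M$ with $D_p(M,Q)>\kappa$ has a probe $s$ such that*
$$s(M)\ge0.9\qquad\text{and}\qquad q\{M':s(M')\le0.1\}\ge\tfrac12 .$$

Selecting among all these probes costs about $L$ blocks and may yield only one bit about the true model. Doing so in every round would cost $L^2$ blocks. We avoid this by arranging the probes in levels, so that the cost of a round is proportional to the information it yields.

For a failure probability $\zeta\in(0,1)$, set
$$\ell=\log_2(4|\mathcal M|/\zeta),\qquad I=\lceil\log_2\ell\rceil,\qquad t_j=\frac14+\frac j{2I}\quad(0\le j\le I).$$
Let $\mathcal G_0=\emptyset$. Let $\mathcal G_I$ contain one probe from Lemma 5 for each $M$ with $D_p(M,Q)>\kappa$. For $s\in\mathcal G_I$ and $0\le j<I$, define
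$$W_j(s)=\{M\in\mathcal M:\ s(M)>t_j\ \text{ and }\ s'(M)\le t_j\text{ for all }s'\in\mathcal G_j\}.$$
For $0<j<I$, build $\mathcal G_j$ greedily from the empty set: while some $s\in\mathcal G_I$ has $q(W_j(s))>2^{-2^j}$, add it to $\mathcal G_j$. The sets that trigger these additions are disjoint. Therefore
$$|\mathcal G_j|\le2^{2^j}\quad(j\le I),\qquad q(W_j(s))\le2^{-2^j}\quad(j<I).\tag{3}$$
The case $j=0$ of the second bound follows from Lemma 5. Finally, a *unit* consists of $320I^2$ blocks.

> **Algorithm 1: A Meta Algorithm**
>
> **Input:** a continuous map $Q\mapsto p_Q$, tolerance $\kappa$, failure probability $\zeta$.
>
> Let $q$ be uniform on $\mathcal M$. While fewer than $20\cdot2^I$ units have been used, run the following round.
>
> 1. Choose $Q$ by Lemma 5 and construct $\mathcal G_0,\dots,\mathcal G_I$.
> 2. For $j=1,\dots,I$:
>    - Run $p_Q$ on $2^j$ units of fresh users, giving $m=320I^22^j$ blocks.
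>    - Draw an outcome from $\mathcal G_j\cup\{\bot\}$ in proportion to its weight. A probe $s$ has weight $\exp\big(\sum_{\text{blocks}}s(\text{block})\big)$, and $\bot$ has weight $\exp\big(m(t_{j-1}+t_j)/2\big)$.
>    - If the outcome is a probe $s$, multiply each $q(M)$ by $\frac12\big(1+2^{2^{j-1}}\mathbf 1\{M\in W_{j-1}(s)\}\big)$, normalize $q$, and end the round.
> 3. If all $I$ outcomes were $\bot$, return $Q$.
>
> If the budget is exhausted, return a fixed environment.

**Theorem 6.** *Algorithm 1 is $\epsilon$-transcript private and uses $O(\ell\ln^2\ell/\kappa)$ users. When run on $M\in\mathcal M$, it returns $Q$ with $D_{p_Q}(M,Q)\le\kappa$ with probability at least $1-\zeta$.*

## 5 From Robust to Private Policy Optimization

### 5.1 A Master Theorem

**Theorem 7 (Master theorem).** *Suppose some learner is $(\alpha,\eta,\gamma)$-robust with $n$ episodes, where $\eta\le1$ and $\gamma\le2^{-8}$. Then for every $\zeta\in(0,1)$ there is an $\epsilon$-transcript private learner that is $2\alpha$-optimal with probability at least $1-\zeta$ on every $M\in\mathcal M$. With $\ell=\log_2(4|\mathcal M|/\zeta)$, its number of users is*
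$$O\left(\ell\ln^2\ell\,\Big(\frac{n\ln(2e/\eta)}{\ln(1/\gamma)}+\frac1{\eta\epsilon}+\frac1{\alpha^2}+\frac1{\alpha\epsilon}\Big)\right).$$

### 5.2 Applications

By Theorem 2, it suffices to bound $N^*$, which requires no privacy analysis. In this section $\gamma\le2^{-8}$. Our first application needs no assumption on how the arms of a bandit are related.

**Corollary 8 (Structured bandits).** *Let $\mathcal M$ be a finite class of bandits in which the only observation is a reward bit with mean in $[1/4,3/4]$. If a non-private learner is $\alpha$-optimal with probability at least $1-\gamma^3$ using $n$ episodes, then*
$$N^*\le n+\frac{3\sqrt{n\Lambda}}{\epsilon}.$$

**Corollary 9 (Coverage by a base policy).** *Suppose there is a policy $\mu$ such that every $M\in\mathcal M$ has an optimal policy $\pi_M\in\Pi$ with $\pi_M(\tau)\le C\mu(\tau)$ for all $\tau$. Then*
$$N^*=O\Big(\frac{C(L+\Lambda)}{\alpha^2}+\frac{\Lambda}{\alpha\epsilon}\Big).$$

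Here the privacy term involves neither $C$ nor the horizon. For comparison, the general-class bound for DP-NPG in [1] has a privacy term of order $C\log|\mathcal W|/(\alpha^4\epsilon)$. That result assumes a regression class $\mathcal W$ rather than a class of environments, so neither set of hypotheses contains the other.

The cost of privacy is not always of lower order.

**Corollary 10 (Rare hints).** *Consider $m$ arms, of which one pays $1$ and the others pay $0$. After each pull, the best arm is revealed with probability $\rho$. Without privacy, $\lceil\Lambda/\rho\rceil$ episodes suffice for failure probability $\gamma$. For $\alpha<1/2$, however,*
$$N^*\ge\min\{m/2-1,\ \Lambda/(\rho\epsilon)\}.$$

Finally, the factor $1+L/\Lambda$ in Theorem 2 is necessary up to logarithms.

**Proposition 11.** *For each $m\ge2$ there is a bandit problem with $m^2$ arms and $L\le2m\ln m$ such that $N^*=O(1)$ at $\alpha=1/4$, $\epsilon=1$ and $\gamma=2^{-8}$. Yet every $(1,1/m)$-output private learner that is $1/2$-optimal with probability $2/3$ needs at least $(m-3)/15$ users.*

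In the reductions of [10, 11], the overhead is the logarithm of the number of possible outputs. Proposition 11 shows that under interaction, $L$ cannot be replaced by the logarithm of the number of arms.

## 6 Conclusion

For every finite class of environments, private PO at high confidence has essentially the same sample complexity as PO under a suitable amount of misspecification. Upper and lower bounds therefore transfer between the two problems, and they hold simultaneously for output privacy and joint DP. It remains open which model-free classes admit such a reduction, and when the reduction can be made computationally efficient.

## A Proofs for Section 3

### A.1 Proof of Proposition 1

Let $d(P,M)\le\eta$. We first find environments $A,B$ such that
$$M+\eta A=P+\eta B.\tag{4}$$
Define $Y(\tau)=(P(\tau)-M(\tau))_+$ on complete trajectories. Extend it backward by $Y(a)=\sum_xY(a,x)$ and $Y(v)=\max_yY(v,y)$. By dynamic programming, $Y(\emptyset)=d(P,M)\le\eta$.

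Starting at the root and distributing any surplus arbitrarily, we obtain a flow $\eta A\ge Y$ of mass $\eta$. The function $M+\eta A-P$ satisfies the flow equations and is nonnegative on complete trajectories. It is therefore a flow $\eta B$, which proves (4).

Let $Q=(M+\eta A)/(1+\eta)$, and let $E$ be the event that the output is not $\alpha$-optimal for $M$. For two user sequences differing in $k$ positions, group privacy gives $\Pr[E]\le e^{\epsilon k}(\Pr'[E]+N\delta)$.

A run on $Q$ is obtained from the sequence $(M,\dots,M)$ by replacing each user with $A$ independently with probability $\eta/(1+\eta)$. By (4), it is also obtained from $(P,\dots,P)$ by replacing users with $B$. The number $Z$ of replacements satisfies $\mathbb Ee^{\epsilon Z}\le e^{2\epsilon\eta N}$ and $\mathbb Ee^{-\epsilon Z}\ge e^{-\epsilon\eta N}$. Hence
$$\Pr\nolimits_Q[E]\le e^{2\epsilon\eta N}(\zeta+N\delta),\qquad \Pr\nolimits_Q[E]+N\delta\ge e^{-\epsilon\eta N}\Pr\nolimits_P[E].$$
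Combining these inequalities proves the claim. ∎

### A.2 Proof of Theorem 2

For (a), apply Proposition 1 with $\eta=\Lambda/(3\epsilon N)$. The robust failure probability is at most $e^\Lambda\cdot3\gamma^3\le\gamma$. Thus $N^*\le N+3N$.

For (b), choose $\eta$ that attains the infimum within a factor of two. Then $1/\eta\le N^*$. Apply Theorem 7 with $\min\{\eta,1\}$ and $\zeta=\gamma^3$, so that $\ell=O(L+\Lambda)$. If $\eta>1$, the resulting term $1/\epsilon$ is absorbed by $1/(\alpha\epsilon)$. ∎

## B Proofs for Section 4

In this appendix, expectations use the behavior policy $p$ unless stated otherwise.

### B.1 Proof of Lemma 3

Symmetry and joint convexity follow from (2). Pointwise maximization gives
$$\Delta_p(U,V)=\max_{|f|\le1}\sum_\tau p\,\big[2(U-V)f-(U+V)f^2\big].$$
Substitute $U=P+tK'$ and $V=Q+tK$, and add $\beta t$. The objective becomes the expression in (2) plus
$$t\big[\beta-2(\mathbb E_Kf-\mathbb E_{K'}f)-\mathbb E_Kf^2-\mathbb E_{K'}f^2\big].$$
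It is concave in $f$, which ranges over a compact convex set, and affine in $(t,tK',tK)$. By Sion's minimax theorem we may exchange the infimum and the maximum. The infimum of the last display is $0$ for $f\in\mathcal F_p$ and $-\infty$ otherwise. This gives the formula.

The choice $t=0$ has value at most $2$, so we may restrict to $t\le2/\beta$. We are then minimizing a jointly continuous function over a fixed compact set. This gives attainment and continuity. ∎

### B.2 Proof of Lemma 4

By Lemma 3 there are flows $A,B$ of mass $t\le\kappa/\beta$ such that $U=M+A$ and $V=Q+B$ satisfy $\Delta_p(U,V)\le\kappa$. If $t>1$, take $P=Q$. Assume from now on that $t\le1$, and put $g=U-V$.

**Construction.** Call a prefix $v$ *regular* if $|g(v)|<V(v)/4$ and $B(v)<Q(v)$. Let $\mathcal Z$ be the set of irregular prefixes that have no irregular proper prefix. Call $v\in\mathcal Z$ *far* if $|g(v)|\ge V(v)/4$, and *flooded* otherwise. Then:

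- At a regular prefix, $|g|<Q/2$ and $U+V\le4.5Q$.
- At a far prefix, $B\le V\le4|g|$ and $U+V\le9|g|$.
- At a flooded prefix, $Q\le B$, $|g|\le B/2$, $U\le2.5B$ and $U+V\le4.5B$.

Define $T=U$ on far prefixes and their extensions, and $T=Q$ on flooded prefixes and their extensions. Everywhere else, define $T=U-B=Q+g$. Then $T\ge0$ and $T(\emptyset)=1$.

Put $c(v)=-B(v)$ for far $v$, and $c(v)=g(v)$ for flooded $v$. In both cases $|c(v)|\le B(v)$. The function $T$ violates the flow equations only through
$$T(a)-\sum_xT(a,x)=c_a:=\sum_{x:(a,x)\in\mathcal Z}c(a,x).$$

Let $P(x\mid a)$ be proportional to $T(a,x)$, and arbitrary if all these numbers vanish. Then $T(a)P(x\mid a)=T(a,x)+c_aP(x\mid a)$. Telescoping along a trajectory gives
$$P(\tau)=T(\tau)+\sum_{a\prec\tau}c_aP(\tau\mid a),\tag{5}$$
where $P(\tau\mid a)$ is the product of the observation probabilities after $a$.

**Distance from $M$.** Fix any policy $\pi$. No member of $\mathcal Z$ extends another, so (5) gives
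$$\sum_\tau\pi|P-T|\le\sum_{v\in\mathcal Z}\pi(v)B(v)\le t .$$
On trajectories that avoid $\mathcal Z$, we have $|T-M|\le A+B$. After a far prefix, $|T-M|=A$. The trajectories through a flooded prefix $v$ contribute at most $\pi(v)(Q(v)+U(v))\le3.5\,\pi(v)B(v)$. Hence $\sum_\tau\pi|T-M|\le4.5t$, and so $d(P,M)\le3t$.

**Distance from $Q$.** Let $\Delta=\Delta_p(P,Q)$ and $f=(P-Q)/(P+Q)$. Then
$$\Delta=\sum_\tau pf\,(P-Q)=\mathbb E_Pf^2+\mathbb E_Qf^2 .$$
Put $h=pg^2/(U+V)$. The sum of $h$ over complete trajectories is at most $\kappa$. By Cauchy–Schwarz, so is its sum over $\mathcal Z$.

We bound the two parts of (5) separately. For the first part, trajectories that avoid $\mathcal Z$ contribute at most $\sqrt{4.5\kappa\Delta}$, by Cauchy–Schwarz. Flooded prefixes contribute zero. A far prefix contributes at most $p(v)(U(v)+V(v))\le81h(v)$. Thus
$$\sum_\tau pf\,(T-Q)\le\sqrt{4.5\kappa\Delta}+81\kappa.\tag{6}$$

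For the second part, let $f_a$ be the expectation of $f$ when the episode is continued from $a$ using $P$ and $p$. Write $a(v)$ for the parent of $v$. The contribution is
$$\sum_{v\in\mathcal Z}p(v)c(v)f_{a(v)}\le\Big(\sum_{v\in\mathcal Z}\frac{p(v)c(v)^2}{B(v)}\Big)^{1/2}\Big(\sum_{v\in\mathcal Z}p(v)B(v)f_{a(v)}^2\Big)^{1/2}.\tag{7}$$
The inequalities listed in the construction give $pc^2/B\le36h$ on $\mathcal Z$. So the first sum is at most $36\kappa$.

To bound the second sum, let $f^*(\tau)=\max_{a\prec\tau}|f_a|\le1$ and fix $\lambda>0$. Each $v\in\mathcal Z$ with $|f_{a(v)}|>\lambda$ extends a shortest prefix $a$ with $|f_a|>\lambda$. This prefix is empty or directly follows a regular prefix, so $B(a)\le Q(a)$. Summing over these shortest prefixes,
$$\sum_{v\in\mathcal Z}p(v)B(v)\mathbf 1\{|f_{a(v)}|>\lambda\}\le\Pr\nolimits_Q[f^*>\lambda].$$
Integrating over $\lambda$ bounds the second sum in (7) by $\mathbb E_Q(f^*)^2$. We have $Q\le2P+2(P-Q)^2/(P+Q)$ pointwise, and $f_a$ is a martingale under $P$ and $p$. Doob's inequality therefore gives
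$$\mathbb E_Q(f^*)^2\le2\mathbb E_P(f^*)^2+2\Delta\le8\mathbb E_Pf^2+2\Delta\le10\Delta .$$

Combining (6) and (7) yields $\Delta\le81\kappa+22\sqrt{\kappa\Delta}$, which implies $\Delta\le700\kappa$. ∎

### B.3 Proof of Lemma 5

Call $P\in\mathcal K$ *central for $p$* if
$$\min_{Q'\in\operatorname{conv}S}D_p(P,Q')\le r\qquad\text{for every }S\subseteq\mathcal M\text{ with }q(S)\ge\tfrac12 .$$

**Step 1: any two central environments satisfy $D_p(P_1,P_2)\le32r$.** Let $f$ attain the maximum in (2), and put $g=\mathbb E_{P_1}f-\mathbb E_{P_2}f$. Then $D_p(P_1,P_2)\le2g$. Scaling $f$ down cannot improve it, so $\mathbb E_{P_1}f^2+\mathbb E_{P_2}f^2\le g$.

At least half of the $q$-mass has $\mathbb E_Mf$ weakly on one side of the midpoint of $\mathbb E_{P_1}f$ and $\mathbb E_{P_2}f$. By symmetry, we may assume that $S=\{M:\mathbb E_Mf\le\mathbb E_{P_1}f-g/2\}$ has mass at least $1/2$. Take any $Q'\in\operatorname{conv}S$.

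- If $\mathbb E_{Q'}f^2\le3g$, the function $f/8$ gives $D_p(P_1,Q')\ge g/8-4g/64=g/16$.
- Otherwise, use $-f^2/2$, which belongs to $\mathcal F_p$ by (1). It gives $D_p(P_1,Q')\ge\frac34\mathbb E_{Q'}f^2-\frac54\mathbb E_{P_1}f^2\ge g$.

Since $P_1$ is central, $g\le16r$, as required.

**Step 2: choice of $Q$.** If there is a $Q$ for which no environment is central for $p_Q$, choose that $Q$. Otherwise, map each $Q$ to the set of environments central for $p_Q$. By Lemma 3, this correspondence has nonempty convex values and a closed graph. Kakutani's theorem gives a $Q$ that is central for $p_Q$. In either case, no $M$ with $D_{p_Q}(M,Q)>\kappa=32r$ is central.

**Step 3: construction of the probe.** Let $M$ be non-central, as witnessed by a set $S$. By the minimax theorem, a single $f\in\mathcal F_p$ satisfies
$$2g_{M'}-\mathbb E_Mf^2-\mathbb E_{M'}f^2>r\quad\text{for all }M'\in S,\qquad\text{where }g_{M'}=\mathbb E_Mf-\mathbb E_{M'}f .$$
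Let $g=\min_{M'\in S}g_{M'}$. Then $bg\ge400$, $\mathbb E_Mf^2\le2g$ and $\mathbb E_{M'}f^2\le2g_{M'}$. Define $s=\sigma(X)$, where
$$X=\sum_{i=1}^b\big(f(\tau_i)-\mathbb E_Mf+g/2\big).$$

Under $M$, the variable $X$ has mean $bg/2$ and variance at most $2bg$. Chebyshev's inequality gives $X\ge100$ with probability at least $0.92$. Under $M'\in S$, its mean is at most $-bg_{M'}/2$ and its variance is at most $2bg_{M'}$. Hence $X\le-100$ with probability at least $0.92$. It follows that $s(M)\ge0.9$ and $s(M')\le0.1$. ∎

### B.4 Proof of Theorem 6

**Privacy.** A user takes part in at most one selection. Condition on the earlier outcomes and on the other trajectories used in that selection. The user's trajectory $\tau$ enters the score of a probe $s$ only through one term $\sigma(u_s+f_s(\tau))$, where $u_s$ is fixed.

Let $w$ be the outcome distribution obtained by setting every $f_s(\tau)$ to zero. Put $\xi_s=\sigma(u_s+f_s(\tau))-\sigma(u_s)$ and $k_s=\sigma'(u_s)$, with $\xi_\bot=f_\bot=k_\bot=0$. Then $|\xi_s|\le|f_s|/4$ and $\xi_s=k_sf_s+O(f_s^2)$. For every outcome $o$, Taylor expansion and Jensen's inequality give
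$$\frac{\Pr[o\mid\tau]}{w(o)}=\frac{e^{\xi_o}}{\sum_sw(s)e^{\xi_s}}=1+k_of_o-\sum_sw(s)k_sf_s+O\Big(f_o^2+\sum_sw(s)f_s^2\Big).$$
This ratio is always at least $e^{-1/2}$. By (1), its expectations under any two users differ by $O(\beta)$. The probability of $o$ therefore changes by a factor of at most $e^{C_0\beta}$, for a universal constant $C_0$. With $\beta=\epsilon/C_0$, this factor is $e^\epsilon$.

All policies, batch sizes and stopping decisions are functions of the outcomes, and so is the output. In the joint law of the outcomes and the other users' trajectories, only the factor just bounded depends on the changed user. This proves transcript privacy.

**Accuracy of one selection.** Let $M$ be the true environment. Call a selection at level $j$ *correct* if one of the following holds:

- it returns a probe $s$ with $s(M)>t_{j-1}$;
- it returns $\bot$, and $s(M)\le t_j$ for all $s\in\mathcal G_j$.

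By Hoeffding's inequality, all empirical probe means are within $1/(8I)$ of their expectations, except with probability $2|\mathcal G_j|e^{-m/(32I^2)}$. In that case, every incorrect outcome has log-weight at least $m/(8I)$ below the largest one. By (3), the conditional probability of an incorrect selection is at most
$$(3|\mathcal G_j|+1)e^{-10\cdot2^j}\le e^{-8\cdot2^j}.$$

**Total cost.** After each round, let $\Phi=e^{u/20}/q(M)$, where $u$ is the number of units used so far. Set $\Phi=0$ once the algorithm returns in Step 3.

Suppose a round ends with a probe $s$ at level $j$, and put $x=2^{j-1}$. The round costs at most $4x$ units. By (3), the updated weights sum to at most one, so normalization can only increase them.

If levels $j$ and $j-1$ were correct, where level $0$ counts as correct, then $M\in W_{j-1}(s)$. In this case $\Phi$ is multiplied by at most
$$\frac{2e^{x/5}}{1+2^x}\le\Big(\frac{2e^{1/5}}3\Big)^x\le0.82 .$$
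Otherwise, $\Phi$ is multiplied by at most $2e^{x/5}$. The expected multiplier is therefore at most
$$0.82+\sum_{j\ge1}2e^{2^j/10}\cdot2e^{-4\cdot2^j}<1 .$$

So $\Phi$ is a nonnegative supermartingale that starts at $|\mathcal M|$. Exhausting the budget forces $\Phi\ge e^{2^I}$. This has probability at most $|\mathcal M|e^{-2^I}\le\zeta/4$.

Every run uses at most $22\cdot2^I$ units, which is $O(\ell\ln^2\ell/\kappa)$ users. In particular, level $I$ is run at most $22$ times. All those selections are correct except with probability $22e^{-8\cdot2^I}\le\zeta/2$.

Finally, a correct outcome $\bot$ at level $I$ means that every probe in $\mathcal G_I$ has $s(M)\le3/4$. By Lemma 5, this implies $D_{p_Q}(M,Q)\le\kappa$. ∎

## C Proofs for Section 5

### C.1 Proof of Theorem 7

**The learner.** For $Q\in\mathcal K$, consider a run of the robust learner on $Q$. Let $\nu_Q$ be the law of its output, and let $\bar\pi_Q$ be the mean of $\nu_Q$. Let $p^0_Q$ be the expected average of its $n$ behavior policies. Both $\bar\pi_Q$ and $p^0_Q$ are polynomials in $Q$.

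With $n_{\mathrm{tr}}$ denoting the number of possible trajectories, define
$$\hat\pi_Q=\operatorname*{argmax}_{\pi\in\Pi}\Big\{J_Q(\pi)-\frac{\alpha}{4n_{\mathrm{tr}}}\sum_\tau\pi(\tau)^2\Big\}.$$
The maximizer is unique, continuous in $Q$, and $\alpha/4$-optimal for $Q$. Run Algorithm 1 with
$$p_Q=\frac{p^0_Q+\bar\pi_Q+\hat\pi_Q}3,\qquad \kappa=c\,\min\Big\{\frac{\Lambda}{n\ln(2e/\eta)},\ \eta\epsilon,\ \alpha^2,\ \alpha\epsilon\Big\},$$
where $c$ is a sufficiently small universal constant. Output $\hat\pi_Q$ for the returned $Q$.

Theorem 6 gives privacy and the stated number of users. With probability at least $1-\zeta$, it also gives $D_{p_Q}(M,Q)\le\kappa$. Assume this event. Since $\Delta_p$ is linear in $p$, Lemma 4 provides an environment $P$ with
$$d(P,M)\le\min\{\eta/2,\alpha/8\},\qquad \Delta_\pi(P,Q)\le2100\kappa\quad\text{for }\pi\in\{p^0_Q,\bar\pi_Q,\hat\pi_Q\}.\tag{8}$$

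**The robust learner succeeds inside $Q$.** Put $P'=(1-\eta/2)P+(\eta/2)Q$. Then $d(P',M)\le\eta$ and $P'\ge\eta Q/2$. By convexity, $\Delta_{p^0_Q}(P',Q)\le2100\kappa$.

For every $z\ge\eta/2$,
$$z-1-\ln z\le6\ln(2e/\eta)\,\frac{(z-1)^2}{z+1}.$$
Indeed, for $z\ge1/2$ the left side is at most $(z-1)^2/z$. For $z<1/2$ it is at most $\ln(2/\eta)$, while the fraction on the right is at least $1/6$.

Apply this inequality with $z=P'(\tau)/Q(\tau)$, taking limits where $Q(\tau)=0$. By the chain rule,
$$\mathrm{KL}(\text{run on }Q\,\|\,\text{run on }P')\le6n\ln(2e/\eta)\cdot2100\kappa\le\Lambda/8 .$$

Let $E$ be the set of policies in $\Pi$ that are not $\alpha$-optimal for $M$. On $P'$, the robust learner's output lies in $E$ with probability at most $\gamma$. Data processing gives $\nu_Q(E)\Lambda-\ln2\le\Lambda/8$. Since $\Lambda\ge8\ln2$, we conclude that $\nu_Q(E)\le1/4$.

**The returned policy is good.** By (8), the $\nu_Q$-average of $\Delta_\pi(P,Q)$ is at most $2100\kappa$. So some policy $\pi^\circ\in\Pi\setminus E$ has $\Delta_{\pi^\circ}(P,Q)\le2800\kappa$.

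Cauchy–Schwarz gives $|J_P(\pi)-J_Q(\pi)|\le\sqrt{\Delta_\pi(P,Q)/2}$. Hence, for both $\pi=\pi^\circ$ and $\pi=\hat\pi_Q$,
$$|J_M(\pi)-J_Q(\pi)|\le\alpha/8+\sqrt{1400\kappa}\le3\alpha/8 .$$
It follows that
$$J_M(\hat\pi_Q)\ge J_Q(\hat\pi_Q)-\tfrac{3\alpha}8\ge J_Q(\pi^\circ)-\tfrac{5\alpha}8\ge J_M(\pi^\circ)-\alpha\ge\max_{\pi\in\Pi}J_M(\pi)-2\alpha .\qquad∎$$

### C.2 Proofs of Corollaries 8–10

**Corollary 8.** If $d(P,M)\le\eta$, every arm mean changes by at most $\eta$. The likelihood ratio of an $n$-episode run therefore has second moment at most $(1+16\eta^2/3)^n$ under $M$. By Cauchy–Schwarz, the failure probability on $P$ is at most $\gamma^{3/2}e^{8n\eta^2/3}$. This equals $\gamma$ for $\eta=\sqrt{3\Lambda/(16n)}$. Substituting this $\eta$ into the definition of $N^*$ gives the bound. ∎

**Corollary 9.** Run $\mu$ in every episode. Among the policies $\pi_M$, return the one with the largest empirical mean of $X_\pi=R\cdot\min\{\pi/\mu,C\}$.

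We have $0\le X_\pi\le C$ and $\mathbb E^\mu_PX_\pi\le1$ in every environment. By Bernstein's inequality, $O(C(L+\Lambda)/\alpha^2)$ episodes estimate all these means within $\alpha/4$ with probability at least $1-\gamma$.

Since $0\le\mu X_\pi\le\pi$, the means under $P$ and $M$ differ by at most $d(P,M)$. Moreover, $\mathbb E^\mu_MX_\pi\le J_M(\pi)$, with equality for $\pi=\pi_M$. The learner is therefore $(\alpha,\alpha/4,\gamma)$-robust. ∎

**Corollary 10.** Waiting for a hint proves the non-private bound. If $\eta<\rho$, the second term in $N^*$ exceeds $\Lambda/(\rho\epsilon)$. If $\eta\ge\rho$, a robust learner must succeed after all hints are erased. With $n$ pulls it then identifies a uniformly random best arm with probability at most $(n+1)/m$. Hence $n\ge m/2-1$. ∎

### C.3 Proof of Proposition 11

A model is a set $G$ of $m$ arms out of $m^2$. Arms in $G$ pay $1$ and the others pay $0$. After the pull, each user also displays a hint drawn uniformly from $G$.

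For $\eta=1/10$, a robust learner collects four hints, pulls each hinted arm a constant number of times, and returns the empirically best one. Thus $N^*=O(1)$.

For the lower bound, choose $G$ uniformly and treat each user's hint as part of that user's data. Let $\hat y$ be an arm drawn from the private learner's output. Accuracy implies $\Pr[\hat y\in G]\ge1/3$.

If user $i$ is replaced by a fresh user, the original hint is uniform on $G$ and independent of the output given $G$. Privacy therefore gives
$$\Pr[\hat y=\text{hint}_i]\le e/m+1/m\le4/m .$$

Now condition on all the hints. Each remaining arm belongs to $G$ with probability at most $1/m$. Until the learner pulls an unhinted member of $G$, its choices are determined by the hints and its own randomness. Counting $\hat y$ as a final pull, it finds such an arm with probability at most $(N+1)/m$.

Together these bounds give $1/3\le(5N+1)/m$, so $N\ge(m-3)/15$. ∎

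## D Limitations

The reduction is statistical. It enumerates the class and solves a fixed-point problem, and we make no claim about its running time. It requires a finite class of environments or a finite cover of one, and each user contributes a single episode.

The characterization is tight only at high confidence, where the lower bound requires $\delta$ to be correspondingly small. At constant confidence it covers the usual range $\delta=O(1/N)$, but determines the sample complexity only up to a factor $\widetilde O(\log|\mathcal M|)$. Finally, the upper bound doubles $\alpha$ and includes the cost of evaluating one policy, so it can be loose for problems with faster rates.
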